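# Halving Observations and a 1/3–2/3 Theorem for Identity Management with Zero-One Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*— A belief matrix records which of n objects may carry which of n identities. This paper asks how many objects must be identified before all identities are known. We consider zero-one priors, under which the N feasible assignments are equally likely. We prove that if N ≥ 2, then some object has no identity of probability greater than 1/2. Consequently ⌊log₂ N⌋ adaptively chosen, error-free observations always suffice, and this bound is attained for every N. In particular, a bipartite graph that has a perfect matching of forcing number f has at least 2^f perfect matchings. For uniformly random zero-one matrices with prescribed zeros and prescribed row and column sums, we prove the analogue of the 1/3–2/3 conjecture: unless the matrix is unique, some yes/no question about one row or column has probability between 1/3 and 2/3. These constants are best possible. For assignments, we show that observing the object of largest entropy under Sinkhorn scaling can take Ω(n) observations when log₂ n suffice, and we give a deterministic polynomial-time rule that takes at most 4 log₂ N.**

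## I. Introduction

When tracked objects pass close to one another their identities become confused, and a sensor must examine some of them to restore the lost information [8]. The state of knowledge is commonly stored in a belief matrix [18], whose (i, j) entry is the probability that object j has identity i. Balakrishnan, Hwang and Tomlin [2] studied how to update this matrix by scaling. They singled out *identity-type information*, which fixes the identity of one object with certainty, and showed that the update depends strongly on the sparsity pattern of the prior. In their setting the observations are given. We ask which observations should be made, and how many are needed.

For example, suppose that identity X may belong to any of three objects, Y to object 1 or 2, and Z to object 2 or 3. Three assignments are feasible. The pattern A, the average P of these assignments, and the Sinkhorn scaling B of A are

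$$A=\begin{bmatrix}1&1&1\\1&1&0\\0&1&1\end{bmatrix},\quad P=\frac13\begin{bmatrix}1&1&1\\2&1&0\\0&1&2\end{bmatrix},\quad B\approx\begin{bmatrix}.382&.236&.382\\.618&.382&0\\0&.382&.618\end{bmatrix}.$$

An observation of object 1 may leave two assignments, whereas an observation of object 2 settles everything. In a large pattern, it is not clear that a good object exists. One can imagine many feasible assignments, each differing from a common one in only a few places, so that every observation has a nearly certain answer. We show that no sparsity pattern behaves in this way.

The corresponding question for sorting is classical. The 1/3–2/3 conjecture asserts that every finite partial order other than a chain has a comparison whose probability, in a uniformly random linear extension, lies in [1/3, 2/3]. Kahn and Saks [13] obtained the interval [3/11, 8/11], which was narrowed in [4]. Kahn and Kim [12] used a convex entropy program to sort in polynomial time with a number of comparisons logarithmic in the number of extensions.

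We have not found this question posed for assignments. Two results are close to it. Bucić, Devlin, Hendon, Horne and Lund [6] proved that each perfect matching of a bipartite graph intersects at least half of the perfect matchings. Pachter and Kim [14] studied the *forcing number* f of a perfect matching, the least number of its edges that determine it. In a planar bipartite graph, f equals the maximum number of disjoint alternating cycles, so the graph has at least 2^f perfect matchings. For general bipartite graphs this argument fails, since the covering and packing numbers of directed cycles can differ by an unbounded factor [16].

Our results are as follows. After some preliminaries (Section II), we prove that every zero-one pattern with N ≥ 2 assignments has an object whose observation at least halves N, whatever the answer (Section III). This gives the optimal bound of ⌊log₂ N⌋ observations, and extends the inequality N ≥ 2^f from planar to all bipartite graphs. For rectangular zero-one matrices with prescribed sums, we prove a 1/3–2/3 theorem (Section IV). For assignments, we then give polynomial-time selection rules (Section V), and an example on which selection by the entropy of the Sinkhorn belief is exponentially worse than optimal (Section VI).

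The counting tool in our proofs is the exchange of two matchings along an alternating path. It is standard in the theory of dimers and permanents [10], [11], and summed inequalities close to ours appear in [3] and [7, Sec. 6.1]. The new step is a minimum principle: we apply these inequalities where a permanental cofactor is smallest. Section V follows the general plan of [12], with the Bethe entropy in place of graph entropy.

## II. Exact Belief Matrices

Logarithms are natural unless a base is shown. Rows are identities and columns are objects.

*Definition 1:* A *pattern* is a zero-one matrix A, which we also regard as a bipartite graph. An *assignment* of an n × n pattern is a permutation matrix X ≤ A. The number of assignments is N = per A, and we assume N ≥ 1. The *exact belief matrix* P = (p_ij) is the average of the assignments.

Observing that object j has identity i replaces A by the pattern $A^{ij}$, in which the other entries of row i and column j are zero. Thus

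$$\operatorname{per}A^{ij}=p_{ij}N. \tag{1}$$

We write Γ(i) for the set of columns adjacent to row i, and $d_i=|\Gamma(i)|$. The matrix obtained by deleting rows I and columns J is A(I | J). The empty matrix has permanent 1.

### A. Exact scalability and blocks

A pattern is exactly scalable to a doubly stochastic matrix if each of its ones lies in an assignment. Otherwise the Sinkhorn process drives the unusable ones to zero [19], [2]. These ones can be found in polynomial time. After they are deleted, the graph splits into connected components, which we call *blocks*. A uniformly random assignment is uniform and independent on the blocks.

We use three standard facts [5, Ch. 4].

1) In a block, every nonempty proper set of rows has more neighbors than members. In particular, all degrees in a block of size at least 2 are at least 2.
2) Deleting any one row and any one column of a block leaves a matrix with positive permanent.
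3) The blocks can be ordered so that A is block triangular. Hence there is a block whose rows lose no ones in the deletion.

### B. Sinkhorn scaling: some intuition

For the Sinkhorn belief, an undecided object is easy to find. On a block of size at least 2 we have $b_{ij}=x_i a_{ij}y_j$ with positive x and y. If column j minimizes $y_j$, then for every adjacent row i,

$$b_{ij}=\frac{y_j}{\sum_{l\in\Gamma(i)}y_l}\le\frac1{d_i}\le\frac12 .$$

This does not bound the number of surviving assignments, because (1) involves P. The matrix P is generally not a diagonal scaling of A. We will show that one row of permanental cofactors can nevertheless take the place of y.

### C. Switching inequalities

Let H be a bipartite graph with sides U and V, and let Λ ⊆ U be a set of *terminals*. A matching is *admissible* if it covers every vertex outside Λ. For C ⊆ Λ, let F(C) count the admissible matchings whose set of covered terminals is C.

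*Lemma 1:* (a) If a ∈ C \ C′, then

$$F(C)F(C')\le\sum_{z\in C'\setminus C}F(C-a+z)\,F(C'+a-z). \tag{2}$$

(b) Let a and b be distinct terminals. Let $W_{11},W_{10},W_{01},W_{00}$ count the admissible matchings that cover both, only a, only b, and neither. Then $W_{11}W_{00}\le W_{10}W_{01}$.

*Proof:* Take admissible matchings M and M′ with terminal sets C and C′, where a ∈ C \ C′. The component of M ∪ M′ containing a is a path, which enters V along M and returns to U along M′. Both matchings cover V, so the path ends at a terminal z ∈ C′ \ C. Exchanging the matchings along the path produces the terminal sets C − a + z and C′ + a − z. A second exchange along the path at a undoes the first, so the map is injective. This proves (a).

If M covers a and b and M′ covers neither, then z ≠ b. After the exchange, the first matching covers b but not a, and the second covers a but not b. This proves (b). ∎

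## III. Existence of a Halving Observation

### A. A minimum principle for cofactors

Suppose that A is a single block of size n ≥ 2. Fix any row w, and put

$$g_j=\operatorname{per}A(w\,|\,j)>0 .$$

Let K be the set of columns at which g is smallest.

*Lemma 2:* Let j ∈ K, and let i be a row adjacent to j.

1) If i = w, then $p_{ij}\le 1/d_i$.
2) If i ≠ w and $d_i=2$, then both neighbors of i belong to K.
3) If i ≠ w and $d_i\ge3$, then $p_{ij}\le\min\{1/2,\,2/d_i\}$.

*Proof:* The first claim follows from $p_{wj}=g_j/\sum_{l\in\Gamma(w)}g_l$.

Now let i ≠ w. Write $p_k=p_{ik}$, and for distinct columns k and l put $h_{kl}=\operatorname{per}A(w,i\,|\,k,l)$. Expansion along row i gives

$$g_k=\sum_{l\in\Gamma(i)\setminus\{k\}}h_{kl}. \tag{3}$$

If Γ(i) = {j, k}, then $g_j=h_{jk}=g_k$, which is the second claim.

For the third claim, form a graph H by deleting row i and adding a new column ∗ adjacent only to row w. Let Λ = U consist of all its columns. For distinct k, l ∈ Γ(i),

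$$F(U\setminus\{*,k\})=Np_k,\qquad F(U\setminus\{k,l\})=h_{kl}.$$

Apply (2) with C = U \ {k, l}, C′ = U \ {∗, j} and a = j. For distinct j, k, l ∈ Γ(i), this gives

$$p_jh_{kl}\le p_kh_{jl}+p_lh_{jk}.$$

Summing over l ∈ Γ(i) \ {j, k} and using (3), we obtain

$$p_j(g_k-h_{jk})\le p_k(g_j-h_{jk})+(1-p_j-p_k)h_{jk}.$$

Since $g_k\ge g_j$, it follows that

$$(p_j-p_k)\,g_j\le(1-2p_k)\,h_{jk}\qquad\text{for all }k\in\Gamma(i)\setminus\{j\}. \tag{4}$$

Suppose that $p_j>1/2$. Then $p_j-p_k>(1-2p_k)/2>0$, so (4) gives $h_{jk}>g_j/2$ for every such k. There are at least two such k, which contradicts (3). Hence $p_j\le1/2$.

Finally, the right side of (4) is at most $h_{jk}$. Summing over k gives $(d_ip_j-1)g_j\le g_j$, so $p_j\le2/d_i$. ∎

*Theorem 1:* If a square zero-one pattern has N ≥ 2 assignments, then there is an object j such that

$$p_{ij}\le\tfrac12\qquad\text{for every identity }i .$$

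If every row of the pattern has at least d ≥ 4 ones, then 1/2 can be replaced by 2/d.

*Proof:* Some block has size at least 2, and we may assume that A is this block. Suppose that every column j has a row ρ(j) with $p_{\rho(j)j}>1/2$. The rows of P sum to 1, so ρ is injective.

By Lemma 2, for each j ∈ K the row ρ(j) differs from w, has degree 2, and has both neighbors in K. Thus ρ(K) is a nonempty proper set of rows with at most |K| = |ρ(K)| neighbors. This contradicts fact 1.

For the second statement, take the block given by fact 3. All its rows have degree at least d, so Lemma 2 shows that any j ∈ K will do. ∎

In terms of graphs, a bipartite graph with more than one perfect matching has a vertex none of whose edges lies in more than half of the perfect matchings. An even cycle shows that 1/2 is optimal.

### B. The number of observations

*Algorithm 1:* (Halving rule)
**while** per A ≥ 2

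1) Choose an object j that minimizes $\max_i p_{ij}$.
2) Observe its identity i, and set $A:=A^{ij}$.

A weaker sensor may only test an attribute. We model such a test as the yes/no question of whether the identity of one chosen object belongs to a chosen set.

*Theorem 2:* Let A be a square pattern with N assignments.

(a) Algorithm 1 determines any hidden assignment with at most ⌊log₂ N⌋ observations. For every N, there is a pattern on which no strategy does better in the worst case.

(b) Any hidden assignment can be determined with at most $\log_\varphi N\le1.441\log_2N$ adaptively chosen attribute tests, where $\varphi=(1+\sqrt5)/2$.

*Proof:* By (1) and Theorem 1, each observation at least halves the number of assignments. The extremal patterns are given in Proposition 1.

For (b), take the object given by Theorem 1. Recall that $\varphi^{-1}+\varphi^{-2}=1$. If some set of identities has probability in $[\varphi^{-2},\varphi^{-1}]$, then one test divides N by at least φ.

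Otherwise, every identity has probability below $\varphi^{-2}$, because $1/2<\varphi^{-1}$. Merge the identities into groups for as long as each group stays below $\varphi^{-2}$. At the end, any two groups have total probability above $\varphi^{-1}>1/2$, so there are at most three groups. Two tests find the correct group and divide N by at least φ².

In both cases the answers only delete ones from the pattern, so the argument can be repeated. ∎

These are worst-case bounds, so they hold under any probability distribution on the assignments of A. Since log₂ N yes/no tests are always necessary in the worst case, (b) is within a constant factor of optimal on every pattern. The same golden-ratio bound has been conjectured for sorting [15].

*Corollary 1:* In a bipartite graph with N perfect matchings, every perfect matching has forcing number at most log₂ N. If a simple digraph needs τ vertex deletions to become acyclic, then it has at least $2^\tau$ families of vertex-disjoint directed cycles, counting the empty family.

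*Proof:* The edges revealed by Algorithm 1 determine the hidden matching, which gives the first statement.

For the second, let A be the identity matrix plus the adjacency matrix of the digraph. Its assignments correspond to the families of disjoint cycles. Run Algorithm 1 with the identity permutation hidden. A cycle avoiding all observed vertices would give a second consistent assignment, so the observed vertices meet every cycle. ∎

## IV. Prescribed Row and Column Sums

Distributed identity management leads to rectangular matrices with general sums [2]. For instance, row i may represent a class with $r_i$ members.

*Definition 2:* Given an m × n pattern A and integer vectors r and c, a *table* is a zero-one matrix X ≤ A with row sums r and column sums c. A *line* is a row or a column.

Questions about single objects need no longer be balanced. With two classes of sizes 1 and n − 1, each object is in the second class with probability 1 − 1/n. We therefore allow questions about rows as well.

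### A. An equivalent orientation problem

Orient the edge (i, j) towards column j if $x_{ij}=1$, and towards row i otherwise. Tables then correspond to orientations with prescribed in-degrees. We treat such orientations in any graph.

*Theorem 3:* Let Ω be the set of orientations of a finite loopless multigraph G with prescribed in-degrees α, and suppose that |Ω| ≥ 2. For every D ∈ Ω, some arc of D is reversed in at least one third of the members of Ω.

*Proof:* The members of Ω arise from D by reversing arc-disjoint directed cycles. The strong components of D therefore behave independently, and we may assume that D is strongly connected and has at least two vertices. Suppose that every arc is reversed with probability less than 1/3.

Fix a vertex w. For each edge e, let $g_e$ count the orientations of G − e with in-degrees $\alpha-\mathbf 1_w$. Then $g_e>0$: delete e from D, and reverse a simple directed path from the head of e to w. Let K be the set of edges at which g is smallest. We prove the following claim.

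*If e ∈ K has head v in D, then v ≠ w, exactly one arc of D leaves v, and that arc belongs to K.*

The claim implies that the heads of the arcs in K form a nonempty set that omits w and that no arc leaves. This contradicts strong connectivity and proves the theorem.

Suppose first that v = w. For an edge f at w, the number $g_f$ counts the members of Ω in which f points to w. Hence $g_e>2|\Omega|/3$, whereas $g_f<|\Omega|/3$ for any arc f leaving w in D. This contradicts e ∈ K, so v ≠ w.

Let $E_v$ be the set of edges at v, and let k ≥ 1 be the out-degree of v in D. Let Ω′ be the set of orientations of G with in-degrees $\alpha+\mathbf 1_v-\mathbf 1_w$. For $f\in E_v$, the number $g_f$ counts the members of Ω′ in which f points to v. In particular, Ω′ is nonempty.

Let $p_f$ and $q_f$ be the probabilities that f points away from v in uniformly random members of Ω and Ω′, respectively. Since $g_f=|\Omega'|(1-q_f)$, we have

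$$\sum_{f\in E_v}p_f=k,\qquad\sum_{f\in E_v}q_f=k-1,\qquad q_f\le q_e\quad(f\in E_v). \tag{5}$$

If k = 1, then every $q_f$ is zero. All edges at v then belong to K, and the claim holds. It remains to exclude k ≥ 2.

Construct a bipartite graph H as follows. The side U consists of the edges of G and an extra element ∗. The side V has α(u) copies of each vertex u ≠ v. Each edge of G is joined to the copies of its ends, and ∗ is joined to the copies of w. The terminals are $\Lambda=E_v\cup\{*\}$.

Given an admissible matching, direct each covered edge towards the vertex to whose copy it is matched, and direct each uncovered edge towards v. The result lies in Ω if ∗ is uncovered, and in Ω′ if ∗ is covered. Every member of either set arises from exactly $\prod_{u\ne v}\alpha(u)!$ matchings. An edge of $E_v$ is covered exactly when it points away from v.

Lemma 1(b), applied to ∗ and f, gives $q_f(1-p_f)\le(1-q_f)p_f$. Thus $q_f\le p_f$ for all $f\in E_v$, and by (5),

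$$q_f\le q_e\le p_e<\tfrac13 .$$

Each of the k arcs leaving v in D has $p_f>2/3$. Therefore $1=\sum_f(p_f-q_f)>k/3$, and so k ≤ 2.

Suppose that k = 2, and let f and f′ be the arcs leaving v in D. Let π be the distribution of the pair of edges leaving v in a uniformly random member of Ω. Apply (2) with C = {∗, e}, C′ = {f, f′} and a = e. Together with (5), this gives

$$q_e\,\pi(f,f')\le q_f\,\pi(e,f')+q_{f'}\,\pi(e,f)\le q_e\,p_e .$$

By (5) we have $q_e>0$, so $\pi(f,f')\le p_e<1/3$. On the other hand, $\pi(f,f')\ge p_f+p_{f'}-1>1/3$. This contradiction proves the claim. ∎

### B. The 1/3–2/3 theorem

*Theorem 4:* Suppose that A, r and c admit N ≥ 2 tables, and let X be a uniformly random table. Then some line of X takes no value with probability greater than 2/3, and some yes/no question about that line has probability in [1/3, 2/3]. Any hidden table can be determined by adaptively observing at most $\log_{3/2}N$ lines.

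*Proof:* Suppose that every line has a value of probability greater than 2/3. The likely values of a row and a column agree at their common entry, because the two events intersect. These values therefore form a table X\*. Each entry of X differs from that of X\* with probability less than 1/3, contrary to Theorem 3.

Now take a line with no such value. If one of its values has probability at least 1/3, ask about that value. Otherwise, collect values until their total probability first reaches 1/3. The total is then below 2/3.

Finally, observing the whole line leaves at most 2N/3 tables. They are the tables of a smaller pattern with adjusted sums, so the argument can be repeated. ∎

The interval [1/3, 2/3] cannot be narrowed, as any instance with exactly three tables shows.

## V. Selection in Polynomial Time

We return to square patterns. Algorithm 1 uses permanents, which can be estimated by the randomized scheme of [11]. Suppose that all $p_{ij}$ are estimated within 1/(8n). Each observation then leaves at most a fraction $\frac12(1+\frac1{2n})$ of the assignments. There are at most n observations, and $(1+\frac1{2n})^n<2$. Hence a randomized polynomial-time rule uses at most ⌈log₂ N⌉ observations with high probability.

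To obtain a deterministic rule, we add one term to the Kullback–Leibler program of [2].

### A. Bethe entropy as a potential

With the convention 0 log 0 = 0, define

$$\psi(x)=-x\log x+(1-x)\log(1-x),\qquad\Psi(X)=\sum_{i,j}\psi(x_{ij}).$$

Let Ψ\*(A) be the maximum of Ψ over the doubly stochastic matrices supported in A.

Vontobel [20] proved that $\sum_e\psi(x_e)$ is concave on every probability simplex. Thus Ψ\* is the value of a convex program, and it can be computed to any fixed additive accuracy in deterministic polynomial time (see also [1]). Gurvits [9], using an inequality of Schrijver [17], proved the upper bound in

$$0\le\Psi^*(A)\le\log\operatorname{per}A. \tag{6}$$

The lower bound holds because Ψ vanishes at permutation matrices. Note also that Ψ\* is additive over blocks.

We have $\psi'(x)=-\log(x(1-x))-2$. Let z and x be probability vectors with all $x_e\in(0,1)$. By concavity, the tangent to $\sum_e\psi$ at x lies above the function at z. The gap is

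$$\Delta(z,x)=\sum_e\log(1-x_e)-\sum_ez_e\log\big(x_e(1-x_e)\big)-\sum_e\psi(z_e)\ \ge0. \tag{7}$$

### B. Decrease per observation

*Lemma 3:* Let A be a single block in which some row has degree at least 3. Then there is an object j such that $\Psi^*(A^{ij})\le\Psi^*(A)-0.246$ for every possible answer i.

*Proof:* Let X maximize Ψ.

*Step 1: X lies strictly between 0 and 1 on every edge.* The exact belief P has this property. Move from X to X + t(P − X), and let t ↓ 0. The change in Ψ has the following contributions:

- $p_e\,t\log(1/t)+O(t)$ from an edge with $x_e=0$;
- $-(1-p_e)\,t\log(1/t)+O(t)$ from an edge with $x_e=1$;
- O(t) from any other edge.

In a row of X that is a unit vector, the leading terms cancel. Maximality therefore forces every other row to be positive on all its edges. The same holds for columns. By connectivity, either all edges have values in (0, 1), or X is a permutation matrix.

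The function $\sum_e\psi(x_e)$ is concave and nonnegative on a simplex, and it equals log(4/3) at (1/3, 1/3, 1/3, 0, …, 0). It is therefore positive in the relative interior of any simplex with at least three vertices. Hence Ψ(P) > 0, and X is not a permutation matrix.

The Lagrange conditions now give positive numbers $\xi_i$ and $\eta_j$ such that

$$x_{ij}(1-x_{ij})=\xi_i\eta_j\qquad\text{on every edge.} \tag{8}$$

*Step 2: choice of the object.* Regard each row of degree 2 as a link between its two columns. By (8), linked columns have the same value of η. Let T be the connected component, under links, of a column at which η is smallest.

By connectivity, T has at least |T| − 1 links. The links form a proper subset of the rows, so by fact 1 there are no more. Thus T is a tree.

Let E be the set of edges joining T to rows of degree at least 3. Every doubly stochastic matrix supported in A puts total mass |T| − (|T| − 1) = 1 on E. If (i, l) ∈ E and k is another neighbor of i, then (8) gives

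$$(x_{ik}-x_{il})(1-x_{ik}-x_{il})=\xi_i(\eta_k-\eta_l)\ge0 .$$

The second factor is positive, since $d_i\ge3$. So $x_{il}$ is the smallest positive entry of its row, and $x_e\le1/3$ for all e ∈ E.

Weight each column of T by the X-mass of its edges in E. Choose j to be a weighted centroid, so that each component of T − j has weight at most 1/2.

Every assignment uses exactly one edge of E, at some column l of T. Each other column of T then receives the first link on its path to l. The identity of j therefore reveals either that edge of E, or the component of T − j containing l. In both cases, the answer confines the edge to a set S ⊆ E with

$$0<s:=\sum_{e\in S}x_e\le\tfrac12 .$$

*Step 3: the decrease.* Fix an answer i, and let Z be doubly stochastic and supported in $A^{ij}$. Let x and z be the restrictions of X and Z to E. By Birkhoff's theorem, z is supported in S.

Since ψ(t) + ψ(1 − t) = 0, the links of T contribute nothing to Ψ. Thus Ψ is a sum of concave functions on simplices: one for E, and one for each column outside T. The derivative of this sum at X in the direction Z − X is zero. Hence Ψ(X) − Ψ(Z) is the sum of the corresponding tangent gaps, and

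$$\Psi(X)-\Psi(Z)\ge\Delta(z,x).$$

Let x′ be the probability vector with entries $2x_e$ for e ∈ S and, if s < 1/2, one further entry 1 − 2s. Regard z as a vector on the same coordinates, with zero in the further entry. Put

$$\lambda_e=\log\frac{1-x_e}{1-2x_e}\ge x_e .$$

Since Δ(z, x′) ≥ 0, formula (7) gives

$$\Delta(z,x)\ge\Delta(z,x)-\Delta(z,x')=-\log s+\sum_{e\in E\setminus S}\log(1-x_e)+\sum_{e\in S}(1-z_e)\lambda_e .$$

The last sum is at least $\sum_{e\in S}(1-z_e)x_e\ge s-1/3$. On [0, 1/3] we have log(1 − t) ≥ −γt, where γ = 3 log(3/2). Minimizing over s > 0, we conclude that

$$\Delta(z,x)\ge-\log s-\gamma(1-s)+s-\tfrac13\ge\log(1+\gamma)+\tfrac23-\gamma>0.246 .$$

∎

### C. Total number of observations

*Algorithm 2:* (Deterministic selection)

1) Delete the unusable ones of A, and split it into blocks.
2) If some row has degree at least 3, compute every $\Psi^*(A^{ij})$ within 0.003. Choose the object j whose largest computed value is smallest. Observe its identity i, set $A:=A^{ij}$, and return to step 1.
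3) Otherwise, every block is a single entry or a cycle. Observe one object in each cycle.

*Theorem 5:* For every square zero-one pattern with N assignments, Algorithm 2 runs in deterministic polynomial time and determines the hidden assignment with at most 4 log₂ N observations.

*Proof:* By Lemma 3 and additivity over blocks, each observation in step 2 lowers Ψ\* by at least 0.246 − 0.006 = 0.24. By (6), there are at most (log N)/0.24 ≤ 3 log₂ N such observations.

Each cycle in step 3 has two assignments, and one observation distinguishes them. If t cycles remain, then $2^t\le N$, so step 3 uses at most log₂ N observations.

There are at most n rounds, and each solves at most n² convex programs. ∎

## VI. Examples

Let $L_n$ be the pattern with objects 1, …, n and identities 0, …, n − 1, in which identity 0 may belong to any object, and identity m ≥ 1 may belong to object m or m + 1. The example of Section I is $L_3$. An assignment of $L_n$ is determined by the position of identity 0, so N = n.

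A natural rule for a system that maintains the Sinkhorn belief is to observe an object whose column has the largest Shannon entropy. We call this the *Sinkhorn entropy rule*.

*Proposition 1:* On $L_n$, the optimal worst-case number of observations is ⌊log₂ n⌋. The Sinkhorn entropy rule needs at least n/11 − O(1) observations in the worst case, however ties are broken.

*Proof:* Observing object m reveals whether identity 0 lies at m, to its left, or to its right. In the last two cases the unresolved block is $L_{m-1}$ or $L_{n-m}$. By induction, t observations suffice only if $n\le2^{t+1}-1$. Together with the upper bound of Theorem 2, this proves the first statement.

For n ≥ 2, put θ = π/(n + 2) and $s_m=\sin m\theta$. Scale the pattern as follows:

- column m by $1/(s_ms_{m+1})$;
- row m ≥ 1 by $s_ms_{m+2}/(2\cos\theta)$;
- row 0 by $s_1^2/(2\cos\theta)$.

The entries of column m become

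$$\frac{s_{m-1}}{2s_m\cos\theta},\qquad\frac{s_1^2}{2s_ms_{m+1}\cos\theta},\qquad\frac{s_{m+2}}{2s_{m+1}\cos\theta}, \tag{9}$$

where the middle entry belongs to identity 0. The identities $s_m+s_{m+2}=2s_{m+1}\cos\theta$ and $s_{m-1}s_{m+1}+s_1^2=s_m^2$ show that all columns, and all rows other than row 0, sum to 1. Row 0 then does too, so (9) is the Sinkhorn belief.

Diagonal factors do not affect a Kullback–Leibler projection onto prescribed sums. After each update, the belief on the unresolved block is therefore again of the form (9), with a smaller n.

As n → ∞, column 2 tends to (1/4, 1/12, 2/3), whose entropy exceeds 0.82. For 12 ≤ m ≤ n − 11, both $s_m$ and $s_{m+1}$ are at least sin 12θ ≥ 24θ/π. The middle entry of (9) is then at most 1/72, and the entropy of the column is less than log 2 + 0.074 < 0.77.

Hence, while the unresolved block is larger than an absolute constant, the rule observes one of its first 11 or last 11 objects. One of the possible answers shortens the block by at most 11. ∎

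## VII. Conclusions

We asked how much identity-type information is needed to resolve a belief matrix with a given sparsity pattern. For square patterns, some observation always halves the number N of feasible assignments, and ⌊log₂ N⌋ is the exact worst-case answer in terms of N. For zero-one tables with general sums, the same minimum principle gives a question of probability between 1/3 and 2/3. The entropy of the Sinkhorn belief can be a poor guide to the right object. The Bethe entropy gives a deterministic polynomial-time rule for square patterns that uses at most 4 log₂ N observations.

We do not know whether the reversal probability 1/3 in Theorem 3 can be raised to 1/2, or whether a deterministic polynomial-time rule can attain log₂ N.
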